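\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath}
\usepackage{amsfonts}

\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill\rule{2mm}{2mm}\vspace*{5pt}}
\newenvironment{proofof}[1]{{\vspace*{5pt}\noindent\bf Proof of #1: }}{\hfill\rule{2mm}{2mm}\vspace*{5pt}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{Budget-feasible Nash Social Welfare is $2.13$-Approximable,\\ and $(e^{1/e}+\epsilon)$-Approximable When Budgets Cover Eight Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

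\begin{document}

\maketitle

\begin{abstract}
We study the maximization of the {\em Nash social welfare} (NSW) when agents have additive valuations over indivisible items and every bundle must fit its owner's budget.
Wu, Li and Gan (IJCAI 2021) proved that an optimal allocation is approximately envy-free up to one item (EF1), and asked for efficient approximation algorithms.
We give a randomized polynomial-time algorithm that allows arbitrary agent weights and agent-specific costs.
Its ratio is $4/(e\ln 2)+\epsilon\approx 2.123$ on all instances.
If no item costs an agent more than an eighth of her budget, the ratio is $e^{1/e}+\epsilon\approx 1.445$, which is the ratio obtained by Feng and Li for the weighted problem {\em without} budgets.
On these weighted instances, $e^{1/e}$ is exactly the integrality gap of the configuration LP, whereas for unrestricted costs we show that the gap is at least $\sqrt e$.
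The ratio $e^{1/e}+\epsilon$ is attainable on all instances if each budget may be exceeded by two items.
For equal weights, our budget-feasible allocations can be made $(1/4-\epsilon)$-EF1 with no loss of NSW.
\end{abstract}

\section{Introduction}

A rule for dividing resources should be fair, should avoid waste, and should be possible to run.
For indivisible goods with additive valuations, maximizing the {\em Nash social welfare} (NSW) does well on all three counts.
Given weights $w_i>0$ that sum to $1$, the NSW of an allocation $\mathbf X$ is the geometric mean
\[
\textstyle \NSW(\mathbf X)=\prod_{i} v_i(X_i)^{w_i}.
\]
For equal weights, a Max-NSW allocation is Pareto optimal and {\em envy-free up to one item} (EF1)~\cite{CKM}.
Computing one is APX-hard~\cite{Lee}, but the optimum can be approximated within $e^{1/e}+\epsilon\approx1.445$.
This was shown by Barman et al.~\cite{BKV} for equal weights and by Feng and Li~\cite{FL} for arbitrary weights.

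Wu, Li and Gan~\cite{WLG} examined the rule when items have costs and agents have budgets.
They found that budgets weaken its fairness: a Max-NSW allocation is only $1/4$-EF1, and the guarantee does not rise above $1/2$ however small the costs are.
They left the design of approximation algorithms as an open problem.
We ask whether budgets weaken the computational guarantee as well.

\subsection{Our Results}

We work in a model that contains that of~\cite{WLG}.
Valuations are additive, the weights are arbitrary, and item $j$ costs $c_{ij}$ to agent $i$, whose budget is $B_i$.
The {\em budget-cost ratio} is $\kappa=\min_{i,j}B_i/c_{ij}$.
All our algorithms are randomized and run in time polynomial in the input size and $1/\epsilon$.

The best earlier guarantee that we know of is due to Lim and Teh~\cite{LT}.
For equal weights, they compute an EF1 allocation within a factor $12+\epsilon$ of the maximum NSW.
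A factor of $2$ in their bound pays for EF1, which leaves about $6$ for the NSW alone.

\medskip
\noindent{\bf Main Result 1.} {\em For arbitrary budgets, the maximum NSW can be approximated within $\frac{4}{e\ln 2}+\epsilon\approx2.123$.}

\medskip
\noindent
One would expect the ratio to approach the unconstrained ratio $e^{1/e}$ as $\kappa$ goes to infinity.
We show that it gets there at a small constant.

\medskip
\noindent{\bf Main Result 2.} {\em If $\kappa\ge 8$, the same algorithm has ratio $e^{1/e}+\epsilon$.}

\medskip
\noindent
Both results are proved against the configuration LP.
For arbitrary weights, the second result is the best that this LP can give, since its integrality gap is $e^{1/e}$ already without budgets~\cite{BFHLZ}.
Some assumption on the costs is also necessary: we construct weighted instances with common costs and equal budgets whose gap tends to $\sqrt e\approx1.649$.
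Thus budgets do enlarge the integrality gap, but only when a single item can consume more than an eighth of a budget.
With no assumption on $\kappa$, we obtain the ratio $e^{1/e}+\epsilon$ with bundles that fit the budgets after two items are removed.

The results also give algorithmic versions of the fairness theorem of~\cite{WLG}.
For equal weights, both ratios can be achieved by an allocation that is $(1/4-\epsilon)$-EF1.
If the costs are also positive, exact EF1 can be achieved with ratio $4.25$ in general and $2.89$ for $\kappa\ge8$, in place of $12+\epsilon$.

\paragraph{Technical Novelty.}
The rounding of Shmoys and Tardos~\cite{ST} sorts the fractional items of each agent and controls the quantity by which they are sorted.
The NSW calls for sorting by value~\cite{FL}, and the budget calls for sorting by cost.
We postpone the sorting.
A random walk first preserves one value equation and one cost equation for each agent, until she has at most four fractional items.

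Rounding those four items can still violate the budget.
Since the bound $e^{1/e}$ is tight, there seems to be no room to discard anything.
Our main idea is to thin the LP solution beforehand, so that the two sources of loss cannot both be large.
A single parameter $\sigma$ measures how much an agent's LP bundles are dominated by one very valuable item.
The thinning frees a $\sigma$ fraction of her budget, at no cost in the analysis.
If $\sigma$ is large and $\kappa\ge8$, the freed budget absorbs the rounding error.
If $\sigma$ is small, rounding loses much less than $e^{1/e}$, and the difference pays for the discarded items.

\subsection{Related Work}

Without budgets, the first constant approximation is due to Cole and Gkatzelis~\cite{CG}.
For equal weights, Viswanathan~\cite{Vis} recently went below $e^{1/e}$.
For submodular valuations, the ratio $4+\epsilon$ for equal weights~\cite{GHLVV} has been improved to $3.56+\epsilon$ for arbitrary weights~\cite{BFHLZ}.
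Subadditive valuations are studied in~\cite{DLRV,CFHLZ}, and cardinality constraints in~\cite{GSVVY}.
Lim and Teh~\cite{LT} handle budgets by running a submodular algorithm on a fractional relaxation.
An algorithm for general submodular valuations cannot give our second result, since that problem is NP-hard to approximate within any factor below $e/(e-1)\approx1.582$~\cite{GKK}.

As for fairness alone, budget-feasible EF1 allocations exist~\cite{BKSS} and can be found in polynomial time~\cite{HMZ,LT}.

We use several known ideas.
The configuration LP and its rounding by value come from Feng and Li~\cite{FL}.
Our normalization of the truncated values is the water-level equation of Feng, Hu and Li~\cite{FHL}.
Walking in the null space of a few constraints, and relaxing those with few variables, is standard in iterative rounding~\cite{LRS,SS}.
The idea of controlling value and cost together with four fractional items appears in the partition lemma of~\cite{WLG}.

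\section{Preliminaries}

There is a set $N$ of $n$ agents and a set $M$ of $m$ items.
Agent $i$ has a weight $w_i>0$ and a budget $B_i>0$, where $\sum_i w_i=1$.
For each item $j$ she has a value $v_{ij}\ge0$ and a cost $c_{ij}\ge0$.
All numbers are rational.
For any vector $a$ indexed by items, we write $a(S)=\sum_{j\in S}a_j$.
A set $S$ is {\em affordable} for $i$ if $c_i(S)\le B_i$.
An allocation $\mathbf X=(X_0,X_1,\dots,X_n)$ is a partition of $M$, in which $X_0$ goes to the {\em charity}.
It is {\em budget-feasible} if $X_i$ is affordable for every $i\in N$.

\begin{definition}[Approximate Max-NSW]
Let $\OPT$ be the maximum NSW of a budget-feasible allocation.
A {\em $\rho$-approximation algorithm} always returns a budget-feasible allocation $\mathbf X$, and $\NSW(\mathbf X)\ge\OPT/\rho$ holds with probability at least $1/2$.
\end{definition}

Repetition makes the failure probability exponentially small.
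We assume $\OPT>0$, which can be tested by bipartite matching.

\begin{definition}[EF1]
An allocation $\mathbf X$ is {\em $\alpha$-EF1} if for every $i\in N$, every $k\in N\cup\{0\}$ and every nonempty $T\subseteq X_k$ affordable for $i$,
\[
v_i(X_i)\ge\alpha\cdot\Big(v_i(T)-\max_{j\in T}v_{ij}\Big).
\]
It is {\em EF1} if this holds with $\alpha=1$.
\end{definition}

Let $\mathcal S_i$ be the family of nonempty sets that are affordable for $i$ and contain only items of positive value to her.
The {\em configuration LP} is
\begin{align*}
\max_{y\ge0}\quad&\textstyle\sum_{i\in N}w_i\sum_{S\in\mathcal S_i}y_{iS}\ln v_i(S)\\
\text{subject to}\quad&\textstyle\sum_{S\in\mathcal S_i}y_{iS}=1\quad(i\in N),\qquad
\sum_{i\in N}\sum_{S\in \mathcal S_i:\, j\in S}y_{iS}\le1\quad(j\in M).
\end{align*}
Its value $\LP$ is at least $\ln\OPT$.
The {\em integrality gap} on a class of instances is the supremum of $e^{\LP}/\OPT$.
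The next lemma is proved in Appendix~\ref{app:lp}.

\begin{lemma}\label{lem:lp}
A feasible solution of value at least $\LP-\epsilon$ can be computed in time polynomial in the input size and $1/\epsilon$.
\end{lemma}

\section{Max-NSW is $2.13$-Approximable}\label{sec:general}

This section describes the algorithm and proves the first main result.

\begin{theorem}\label{thm:general}
For every $\epsilon>0$, there is a $\left(\frac4{e\ln2}+\epsilon\right)$-approximation algorithm that runs in time polynomial in the input size and $1/\epsilon$.
The integrality gap over all instances lies between $\sqrt e$ and $\frac4{e\ln2}$.
\end{theorem}

We begin with the lower bound.
As in~\cite{BFHLZ}, agents of negligible weight serve as {\em guards} who limit what another agent can take.

\begin{example}\label{ex:sqrte}\rm
Fix an integer $K\ge2$.
Let $r=\frac K{K-1}$ and $\alpha_t=(1-\frac tK)r^t$, so that $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_K=0$.
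All agents have the same costs and the same budget $B=3K(K+1)^K$.
One main agent has weight $1-\epsilon$.
For each $t\in\{1,\dots,K\}$ there are
\begin{itemize}
\item a pool $P_t$ of $K$ items, each of cost $(K+1)^t$ and of value $\alpha_{t-1}-\alpha_t$ to the main agent;
\item an item $g_t$ of cost $B-K(K+1)^t$ and of value $\alpha_t$ to the main agent;
\item $K-1$ guards, who value the items of $P_t$ at $1$ and all other items at $0$.
\end{itemize}
The guards share the weight $\epsilon$ equally.

If the NSW is positive, then the main agent has at most one item of each pool, and each guard has value at most $2$.
The main agent can afford at most one of $g_1,\dots,g_K$.
Together with $g_t$ she can afford no item of a later pool, so her value is at most $\alpha_t+(\alpha_0-\alpha_t)=1$.
With none of the $g_t$, her value is at most $\alpha_0-\alpha_K=1$.
Hence $\OPT\le2^\epsilon$.

In the LP, each guard takes a uniformly random item of her pool.
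The main agent takes the positively valued items of $P_t\cup\{g_t\}$ for a uniformly random $t$.
This is feasible, and the latter bundle has value $K\alpha_{t-1}-(K-1)\alpha_t=r^{t-1}$.
Thus $\LP\ge(1-\epsilon)\frac{K-1}2\ln\frac K{K-1}$, which tends to $\frac12$ as $K\to\infty$ and $\epsilon\to0$.
\end{example}

\subsection{The Algorithm}

The algorithm starts from a feasible LP solution $y$ and has three steps.
When we consider a single agent, we omit her index and scale her costs so that her budget is $1$.
Only items that occur in her LP bundles matter.
Each of them has positive value and cost at most $\eta=\min\{1,1/\kappa\}$.

\paragraph{Step 1: Thinning.}
Fix an agent, let $S$ be a random bundle drawn from her part of $y$, and put $L=\E[\ln v(S)]$.
Choose $h>0$ such that
\[
\E\left[\frac{v(S)}{\max\{h,\ \max_{j\in S}v_j\}}\right]=1.
\]
The left side is continuous, is at least $1$ for small $h$, and tends to $0$ as $h\to\infty$.
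Between consecutive item values it is affine in $1/h$, so a rational solution can be found exactly.
Our guarantees are invariant under scaling an agent's values, so we assume $h=1$.

Call item $j$ {\em large} if $v_j>1$.
Let $\ell_j=\max\{1,v_j\}$.
As an exception to our additive notation, let $\ell(S)=\max_{j\in S}\ell_j$.
Define
\[
a_j=\frac{v_j}{\ell_j}=\min\{v_j,1\},\qquad
b_j=\frac{c_j}{\ell_j},\qquad
z_j=\E\left[\mathbf 1_{j\in S}\cdot\frac{\ell_j}{\ell(S)}\right],\qquad
\sigma=1-\E\left[\frac1{\ell(S)}\right].
\]
For $\lambda\in[0,1]$, let $f_\lambda(t)=\ln t-\lambda(1-1/t)$.
Note that $f_\lambda(1)=0$ and $f_\lambda(t)\ge0$ for $t\ge1$.

\begin{lemma}\label{lem:thin}
We have $z_j\le\Pr[j\in S]$ for all $j$, $a\cdot z=1$, and $b\cdot z\le1-\sigma$.
For every $\lambda\in[0,1]$,
\[
\textstyle\sum_jz_jf_\lambda(\ell_j)\ge L-\lambda\sigma .
\]
\end{lemma}
\begin{proof}
The first claim holds because $\ell_j\le\ell(S)$ for $j\in S$.
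Next, $a\cdot z=\E[v(S)/\ell(S)]=1$ and $b\cdot z=\E[c(S)/\ell(S)]\le1-\sigma$.
Keeping only the contribution of a most valuable item of $S$ gives
\[
\textstyle\sum_jz_jf_\lambda(\ell_j)\ge\E[f_\lambda(\ell(S))]=\E[\ln\ell(S)]-\lambda\sigma .
\]
Finally, Jensen's inequality gives $L-\E[\ln\ell(S)]\le\ln\E[v(S)/\ell(S)]=0$.
\end{proof}

\paragraph{Step 2: Rounding.}
We maintain variables $x_{ij}$, initially equal to $z_{ij}$.
A variable is {\em fractional} if it lies strictly between $0$ and $1$.
An agent is {\em open} as long as she has at least five fractional variables.
As soon as this fails, possibly at the start, we {\em close} her permanently, as follows.

She keeps the items with $x_{ij}=1$.
Her fractional items are laid out on the half-line in non-increasing order of value, with item $j$ occupying an interval of length $x_{ij}$.
The unit intervals $[0,1],[1,2],\dots$ that overlap these items are her {\em slots}.
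Each fractional $x_{ij}$ is replaced by one variable per slot, equal to the length of the overlap.

The {\em load} of an item or a slot is the sum of its variables.
All loads are at most $1$, and an item or slot is {\em full} if its load equals $1$.
Every slot of an agent, except possibly the last, is full.

While some agent is open, we find a nonzero direction $\xi$, supported on the fractional variables, that preserves
\begin{itemize}
\item $a_i\cdot x_i$ and $b_i\cdot x_i$ for every open agent $i$, and
\item the load of every full slot and every full item.
\end{itemize}
Let $t^+,t^->0$ be the longest steps along $\xi$ and $-\xi$ that keep all variables and loads in $[0,1]$.
We move by $t^+\xi$ with probability $\frac{t^-}{t^++t^-}$, and by $-t^-\xi$ otherwise.

Once all agents are closed, the slot variables form a fractional matching between slots and items.
We write it as a convex combination of matchings and sample one.
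Let $R_i$ consist of the items that agent $i$ kept and the items matched to her slots.

\begin{lemma}\label{lem:walk}
Step 2 runs in polynomial time and produces disjoint sets $R_i$.
Let $x$ be the vector of agent $i$ when she is closed.
Then $\E[x]=z_i$, $a_i\cdot x=1$ and $b_i\cdot x\le1-\sigma_i$.
Conditioned on the run up to that moment, $\Pr[j\in R_i]=x_j$ for all $j$, and each of her full slots receives an item.
\end{lemma}
\begin{proof}
We first show that $\xi$ exists.
Suppose there are $F$ fractional variables, and ignore equations that contain none of them.
A full item or slot that has a fractional variable has at least two.
So the items contribute at most $F/2$ equations.
An open agent contributes two equations and has at least five fractional variables.
Since some agent is open, the open agents and the slots together contribute fewer than $F/2$ equations.
Hence there are fewer equations than variables.

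Each move makes a variable integral or makes a new item or slot full, so there are $O(nm)$ moves.
We can choose $\xi$ integral and of polynomial bit length.
A move then multiplies the common denominator of the variables by an integer of polynomial bit length, so all numbers remain of polynomial size.

Every move has mean zero, and sampling the matching preserves the marginals.
A full slot stays full, and so is covered by the sampled matching.
The remaining claims follow from Lemma~\ref{lem:thin}.
\end{proof}

\paragraph{Step 3: Trimming.}
Let $u_i(R)$ be the largest value of an affordable subset of $R$.
Using the knapsack FPTAS~\cite{IK}, we give agent $i$ an affordable set $X_i\subseteq R_i$ with $v_i(X_i)\ge(1-\epsilon)u_i(R_i)$.
All other items go to the charity.

\subsection{Properties of the Rounded Bundles}\label{sec:properties}

Fix an agent and condition on the run up to the moment she is closed, with vector $x$.
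We write $\E_x$ for the conditional expectation.
An {\em outcome} is a set $R$ that she obtains in Step~2 with positive conditional probability.

\begin{lemma}\label{lem:outcomes}
For any two outcomes $R$ and $R'$,
\begin{enumerate}
\item[(a)] $R$ is nonempty and contains at most one large item;
\item[(b)] $a(R)-\max_{j\in R}a_j\le a(R')$;
\item[(c)] $|R\setminus R'|\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $a\cdot x=1$ and $a_j\le1$, we have $\sum_jx_j\ge1$.
So the agent keeps an item or has a full slot.
Large items have $a_j=1$, so their total mass is at most $1$.
Thus either one of them is kept and the others have mass $0$, or all of their mass lies in the first slot.

(b) If $R$ has an item in slot $r+1$, then slot $r$ is full, and the item of $R'$ in slot $r$ is at least as valuable.
This accounts for all items of $R$ other than the kept items, which also lie in $R'$, and the item in the first slot.

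(c) The two sets differ only on the at most four fractional items, and their sizes differ by at most one.
Hence $2|R\setminus R'|\le|R\setminus R'|+|R'\setminus R|+1\le5$.
\end{proof}

\paragraph{Values.}
Let $\theta$ be the minimum of $a(R)$ over all outcomes.
Since $\E_x[a(R)]=1$, we have $0<\theta\le1$.
By Lemma~\ref{lem:outcomes}(b), $a(R)\in[\theta,\theta+1]$.
So every concave function $g$ satisfies $\E_x[g(a(R))]\ge\theta g(\theta)+(1-\theta)g(\theta+1)$.
In particular,
\begin{align}
\E_x[\ln\min\{a(R),1\}]&\ge\theta\ln\theta\ge-1/e,\label{eq:truncated}\\
\E_x[\ln a(R)]&\ge-\varphi(\theta),\quad\text{where }\varphi(\theta)=-\theta\ln\theta-(1-\theta)\ln(1+\theta).\label{eq:untruncated}
\end{align}

\begin{claim}\label{cl:phi}
For all $\theta\in(0,1]$, we have $\varphi(\theta)\le0.18$.
\end{claim}
\begin{proof}
We have $\varphi'(\theta)=\ln(1+\frac1\theta)-\frac2{1+\theta}$ and $\varphi''(\theta)=\frac{\theta-1}{\theta(1+\theta)^2}\le0$.
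Since $0<\varphi'(0.25)<0.01$ and $\varphi'(0.3)<0$, the maximum is at most $\varphi(0.25)+0.0005$.
Finally, $\varphi(0.25)<0.1793$.
\end{proof}

\paragraph{Costs.}
Let $R^-$ be $R$ without its large item, if it has one.
Let $R_0$ be an outcome that minimizes $c(R^-)$, and define
\[
s=1-c(R_0^-),\qquad d(R)=c(R)-(1-s)\ge0,\qquad\omega(R)=\frac1{\ell(R)},\qquad\Delta=1-\E_x[\omega(R)].
\]
Thus $R$ is affordable if and only if $d(R)\le s$.

\begin{lemma}\label{lem:cost}
We have $\E_x[\omega(R)d(R)]\le s-\sigma$, and in particular $\sigma\le s\le1$.
Every outcome satisfies $c(R^-)\le1-s+2\eta$ and $d(R)\le3\eta$.
\end{lemma}
\begin{proof}
Since $R$ has at most one large item,
\[
b(R)-(1-s)=\big(c(R^-)-(1-s)\big)+\omega(R)\big(c(R)-c(R^-)\big)\ge\omega(R)d(R).
\]
The first claim follows because $\E_x[b(R)]=b\cdot x\le1-\sigma$.
By Lemma~\ref{lem:outcomes}(c), at most two items of $R^-$ lie outside $R_0^-$.
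This gives the second claim.
\end{proof}

Note that if $s=0$, then $\sigma=0$ and $d(R)=0$ for every outcome, so every outcome is affordable.

Let $\bar u(R)$ be the maximum of $a(Q)$ over affordable sets $Q\subseteq R$.
Both main results follow from the next criterion.

\begin{lemma}\label{lem:criterion}
Let $\gamma>0$ be a constant.
Suppose that for every feasible $y$ and every agent there is a $\lambda\in[0,1]$ such that, however the run proceeds until she is closed,
\begin{equation}\label{eq:criterion}
\E_x[\omega(R)\ln\bar u(R)]\ge-\gamma+\lambda(\sigma-\Delta).
\end{equation}
Then $e^{\LP}\le e^\gamma\cdot\OPT$, and the best of $O(1/\epsilon)$ runs is an $(e^\gamma+O(\epsilon))$-approximation.
\end{lemma}
\begin{proof}
We first show that every outcome satisfies
\begin{equation}\label{eq:mix}
\ln u(R)\ge\ln\ell(R)+\omega(R)\ln\bar u(R).
\end{equation}
If $R$ has no large item, this is an equality.
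Suppose that $j\in R$ is large.
Then $a(R^-)\le\theta\le a_j$, so some set attaining $\bar u(R)$ contains $j$.
That set has value
\[
\ell(R)+\bar u(R)-1=\ell(R)\big(1+\omega(R)(\bar u(R)-1)\big)\ge\ell(R)\cdot\bar u(R)^{\omega(R)},
\]
by Bernoulli's inequality.
This proves \eqref{eq:mix}.

Inequalities \eqref{eq:criterion} and \eqref{eq:mix} give $\E_x[\ln u(R)]\ge\E_x[f_\lambda(\ell(R))]+\lambda\sigma-\gamma$.
As $R$ has at most one large item, $\E_x[f_\lambda(\ell(R))]=\sum_jx_jf_\lambda(\ell_j)$.
Removing the conditioning and applying Lemma~\ref{lem:thin}, we obtain
\[
\textstyle\E[\ln u(R)]\ge\sum_jz_jf_\lambda(\ell_j)+\lambda\sigma-\gamma\ge L-\gamma .
\]
Now sum over the agents with weights $w_i$.
For an optimal $y$, this yields $\ln\OPT\ge\LP-\gamma$.
For the solution of Lemma~\ref{lem:lp}, it shows that the nonnegative variable $\ln\OPT-\ln\NSW(\mathbf X)$ has mean at most $\gamma+O(\epsilon)$.
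By Markov's inequality, with probability $\Omega(\epsilon)$ it exceeds this bound by at most $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\gamma=\ln\frac4{e\ln2}=0.7528\ldots$ and $\lambda=\ln\frac32$.
Given Example~\ref{ex:sqrte}, it remains to verify \eqref{eq:criterion}.

If an outcome $R$ has no large item, let $k(R)$ be the least number of affordable sets into which it can be partitioned.
The set $J=R\cap R_0$ costs at most $1-s$, and $|R\setminus J|\le2$, so $k(R)\le3$.
If $R$ has a large item, let $k(R)=1$ if $R$ is affordable and $k(R)=2$ otherwise.
In both cases,
\begin{equation}\label{eq:k}
\bar u(R)\ge\max\{a(R)-\theta,\ a(R)/k(R)\}.
\end{equation}
Indeed, the first term is at most the $a$-value of the best single item, by Lemma~\ref{lem:outcomes}(b).
For the second term, take the best part of the partition, or note that a large item has $a_j=1\ge a(R)/2$.

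\begin{claim}\label{cl:k}
$\E_x[\omega(R)(k(R)-1)]\le1-\sigma$.
\end{claim}
\begin{proof}
If $s=0$, then $k(R)=1$ always, so assume $s>0$.
If $k(R)=2$, then $d(R)>s$.
If $k(R)=3$, then $R=J\cup\{j,j'\}$, and neither $J\cup\{j\}$ nor $J\cup\{j'\}$ is affordable.
Hence $c(R)>2-c(J)\ge1+s$, that is, $d(R)>2s$.
So $k(R)-1\le d(R)/s$ in all cases.
By Lemma~\ref{lem:cost}, the expectation is at most $(s-\sigma)/s\le1-\sigma$.
\end{proof}

For $t\in[\theta,\theta+1]$, define $G(t)=\min\{2t/3,\ \max\{t-\theta,\ t/2\}\}$.
Note that $G(t)\le1$.

\begin{claim}\label{cl:G}
$\E_x[\ln G(a(R))]\ge-\gamma$.
\end{claim}
\begin{proof}
We have $G(t)=t/2$ on $[\theta,2\theta]$ and $G(t)=\min\{2t/3,t-\theta\}$ on $[2\theta,\theta+1]$.
So $\ln G$ is concave on each of these intervals, and it suffices to consider distributions with mean $1$ on $\{\theta,2\theta,\theta+1\}$.
The extreme such distributions use at most two points.

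\paragraph{Case 1.}
The points are $\theta$ and $2\theta$.
The latter has probability $(1-\theta)/\theta$, so the expectation is $\ln\theta+\frac{\ln2}\theta-2\ln2$.
This is minimized at $\theta=\ln2$, where it equals $-\gamma$.

\paragraph{Case 2.}
The points are $\theta$ and $\theta+1$.
The former has probability $\theta$.
If $\theta\ge\frac12$, the expectation is $\theta\ln\frac\theta2\ge-\frac2e>-0.74$.
Otherwise it is
\[
-\varphi(\theta)-\theta\ln2-(1-\theta)\ln\tfrac32\ge-0.18-\tfrac12\ln3>-0.73.
\]

\paragraph{Case 3.}
The points are $2\theta$ and $\theta+1$, where $\theta\le\frac12$.
The former has probability $p=\theta/(1-\theta)$, and the negative of the expectation is
\[
p\ln\Big(1+\frac1p\Big)+(1-p)\ln\frac3{2(1+\theta)}.
\]
If $p\ge\frac12$, then $\theta\ge\frac13$, and this is at most $\ln2+\frac12\ln\frac98=\frac12\ln\frac92$.
If $p\le\frac12$, we bound it by $p\ln(1+\frac1p)+(1-p)\ln\frac32$.
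This function is concave and has derivative $\ln2-\frac23>0$ at $p=\frac12$.
So it is at most its value there, which is again $\frac12\ln\frac92$.
Finally, $\frac12\ln\frac92<0.7521<\gamma$.
\end{proof}

For each of $k(R)=1,2,3$, inequality \eqref{eq:k} implies $\ln\bar u(R)\ge\ln G(a(R))-\lambda(k(R)-2)$.
We multiply by $\omega(R)\le1$ and use $\ln G\le0$.
The two claims then give
\[
\E_x[\omega(R)\ln\bar u(R)]\ge-\gamma-\lambda(1-\sigma)+\lambda(1-\Delta)=-\gamma+\lambda(\sigma-\Delta).
\]
This is \eqref{eq:criterion}, and Theorem~\ref{thm:general} follows after rescaling $\epsilon$.

\section{The Unconstrained Ratio with Large Budgets}

In Example~\ref{ex:sqrte}, each item $g_t$ takes up most of a budget.
We now show that, once no item takes more than an eighth, the budgets have no effect on the integrality gap.

\subsection{Warm-up Analysis}

We first allow the budgets to be exceeded slightly.
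This needs no assumption on $\kappa$.

\begin{theorem}\label{thm:two}
For every instance and every $\epsilon>0$, one can compute in time polynomial in the input size and $1/\epsilon$ an allocation $\mathbf X$ in which each agent's bundle is affordable after removing at most two items, and $\NSW(\mathbf X)\ge\OPT/(e^{1/e}+\epsilon)$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Replace Step 3 by the following rule.
If $R$ has a large item, the agent receives only that item.
Otherwise she receives $R$, which consists of the affordable set $R\cap R_0$ and at most two other items.

Her value is at least $\ell(R)\min\{a(R),1\}$.
By \eqref{eq:truncated} and Lemma~\ref{lem:thin} with $\lambda=0$, its logarithm has expectation at least $L-1/e$.
Each bundle splits into three affordable sets, so $\NSW(\mathbf X)\le3\cdot\OPT$.
We may therefore apply Markov's inequality to $\ln(3\cdot\OPT)-\ln\NSW(\mathbf X)$ and repeat, as in Lemma~\ref{lem:criterion}.
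\end{proof}

This proof leaves two things unused: the fraction $\sigma$ of the budget freed by thinning, and the items that arrive together with a large item.
When $\kappa\ge8$, one of the two always suffices to restore feasibility.

\subsection{Large Budget Case}

\begin{theorem}\label{thm:large}
On instances with $\kappa\ge8$, the algorithm of Theorem~\ref{thm:general} is an $(e^{1/e}+\epsilon)$-approximation.
The integrality gap over these instances, with arbitrary weights, is exactly $e^{1/e}$.
\end{theorem}

The lower bound on the gap is due to Bei et al.~\cite{BFHLZ} and does not involve budgets.
We include an instance for completeness.

\begin{example}\rm
Let all costs be $1$ and all budgets be $8m$.
Fix integers $0<r<K$.
There are $K$ main agents, each of weight $(1-\epsilon)/K$, and $K-r$ special items that each of them values at $H$.
Each main agent also has a private pool of $K$ items.
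She and $K-r$ guards of her own value these items at $1$.
All other values are $0$, and the guards share the weight $\epsilon$.

In the LP, a main agent takes her whole pool with probability $r/K$ and a uniformly random special item otherwise.
Each guard takes a uniformly random item of her pool.
Thus $e^{\LP}\ge(H^{K-r}K^r)^{(1-\epsilon)/K}$.
In an allocation with positive NSW, a main agent has at most $r$ items of her pool.
So for large $H$ we have $\OPT\le K^\epsilon((H+r)^{K-r}r^r)^{(1-\epsilon)/K}$.
Letting $H\to\infty$ and $\epsilon\to0$ gives a gap of at least $(K/r)^{r/K}$, which tends to $e^{1/e}$ as $r/K\to1/e$.
\end{example}

\subsection{Proof of Theorem~\ref{thm:large}}

We verify \eqref{eq:criterion} with $\gamma=1/e$, using the notation of Section~\ref{sec:properties}.
All costs are at most $\frac18$, so we may take $\eta=\frac18$.
The choice of $\lambda$ depends only on $\sigma$, which is fixed in Step~1.

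Suppose first that $\sigma\ge\frac14$.
By Lemma~\ref{lem:cost}, an outcome without a large item costs at most $1-\sigma+2\eta\le1$, so it has $\bar u(R)=a(R)$.
An outcome with a large item has $\bar u(R)\ge1$.
In both cases $\omega(R)\ln\bar u(R)\ge\ln\min\{a(R),1\}$, and \eqref{eq:truncated} gives \eqref{eq:criterion} with $\lambda=0$.

From now on let $\sigma<\frac14$.
We bound the loss from rounding and the loss from trimming separately.
The first bound is proved in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:value}
$\E_x[\omega(R)\ln a(R)]\ge-0.18-0.35\Delta$.
\end{lemma}

Let $q(R)=a(R)/\bar u(R)$ be the factor lost by trimming.

\begin{claim}\label{cl:trim}
$\E_x[\omega(R)\ln q(R)]\le0.175-0.32\sigma$.
\end{claim}
\begin{proof}
If $s=0$ or $s\ge3\eta$, every outcome is affordable.
Then the left side is $0$ and the right side is positive.
So assume $0<s<3\eta$.

Consider an outcome $R$ that is not affordable, so that $s<d(R)\le3\eta$.
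Sort its items by non-increasing density $a_j/c_j$.
The longest affordable prefix costs more than $1-\eta=\frac78$, and its density is at least that of $R$.
Hence $q(R)\le\frac87c(R)$, that is,
\[
q(R)-1\le\tfrac87\,(d(R)-s+\eta).
\]
The ratio $(d-s+\eta)/d$ is monotone in $d$.
On $[s,3\eta]$ it is therefore at most
\[
\Lambda=\max\left\{\frac\eta s,\ \frac{4\eta-s}{3\eta}\right\}.
\]
So $q(R)-1\le\frac87\Lambda d(R)$, and this also holds for affordable outcomes.
Observe that $\Lambda\ge\frac13$ and $\Lambda s\le\frac{4\eta}3=\frac16$.
By Lemma~\ref{lem:cost},
\[
\E_x[\omega(R)(q(R)-1)]\le\tfrac87\Lambda(s-\sigma)\le\tfrac87\left(\tfrac16-\tfrac\sigma3\right)=\tfrac{4-8\sigma}{21}.
\]
Concavity of the logarithm gives $\omega\ln q\le\ln(1+\omega(q-1))$, and then
\[
\E_x[\omega(R)\ln q(R)]\le\ln\tfrac{25-8\sigma}{21}\le\ln\tfrac{25}{21}-\tfrac{8\sigma}{25}.
\]
The claim follows because $\ln\frac{25}{21}<0.175$.
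\end{proof}

Combining Lemma~\ref{lem:value} with Claim~\ref{cl:trim}, we get
\[
\E_x[\omega(R)\ln\bar u(R)]\ge-0.355-0.03\sigma+0.35(\sigma-\Delta).
\]
Since $\sigma<\frac14$, we have $0.355+0.03\sigma<0.3625<1/e$.
So \eqref{eq:criterion} holds with $\lambda=0.35$, and the theorem follows from Lemma~\ref{lem:criterion}.

\subsection{Proof of Lemma~\ref{lem:value}}\label{sec:deferred}

\begin{proofof}{Lemma~\ref{lem:value}}
Since $a(R)\le1+\theta$, inequality \eqref{eq:untruncated} gives
\[
\E_x[\omega(R)\ln a(R)]\ge-\varphi(\theta)-\Delta\ln(1+\theta).
\]
Moreover, $\omega(R)<1$ only if $a(R)\ge1$.
Hence $\omega(R)\ln a(R)\ge\ln\min\{a(R),1\}$, and \eqref{eq:truncated} gives
\[
\E_x[\omega(R)\ln a(R)]\ge\theta\ln\theta=-\varphi(\theta)-(1-\theta)\ln(1+\theta).
\]
It therefore suffices to prove, for $t=\min\{\Delta,1-\theta\}$, that
\[
\varphi(\theta)+t\ln(1+\theta)\le0.18+0.35t .
\]
Both sides are affine in $t$, so we check the endpoints of $[0,1-\theta]$.
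At $t=0$, this is Claim~\ref{cl:phi}.
At $t=1-\theta$, it reads $-\theta\ln\theta+0.35\theta\le0.53$.
The maximum of the left side is $e^{-0.65}<0.523$.
\end{proofof}

\section{Adding Envy-freeness}

For equal weights, we can make the output fair in two ways.
The first runs the exchange argument of~\cite{WLG} as a local search.
The second uses a result of Lim and Teh~\cite[Theorem~5.1 and Corollary~5.2]{LT}.
It states that, for equal weights and positive agent-specific costs, any budget-feasible allocation can be converted in polynomial time into a budget-feasible EF1 allocation that retains a $\frac12-\epsilon$ fraction of its NSW.

\begin{corollary}\label{cor:ef1}
Suppose the weights are equal.
Let $\rho=e^{1/e}$ if $\kappa\ge8$, and $\rho=\frac4{e\ln2}$ otherwise.
In time polynomial in the input size and $1/\epsilon$, one can obtain
\begin{enumerate}
\item[(a)] a $(\rho+\epsilon)$-approximation whose output is $(\frac14-\epsilon)$-EF1;
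\item[(b)] if all costs are positive, a $(2\rho+\epsilon)$-approximation whose output is EF1.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (b) follows by applying the conversion to our output.

For (a), start from our output $\mathbf X$, in which every agent has positive value.
For each $i\in N$ and each $k\ne i$, including the charity, we maximize $v_i(T)-\max_{j\in T}v_{ij}$ over affordable $T\subseteq X_k$, up to a factor $1-\epsilon$.
To do so, we enumerate the most valuable item of $T$ and run the knapsack FPTAS on the items that are no more valuable.

Suppose that this finds a set $T$ for which the quantity exceeds $(4+\epsilon)v_i(X_i)$.
If $k=0$, agent $i$ exchanges $X_i$ for $T$.
Otherwise, list $T$ as $j_1,j_2,\dots$ in non-increasing order of $v_k$.
Each of $\{j_2,j_4,\dots\}$ and $\{j_3,j_5,\dots\}$ is worth at most $v_k(T)/2$ to agent $k$.
One of them is worth more than $(2+\epsilon/2)v_i(X_i)$ to agent $i$.
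She takes that set and gives $X_i$ to the charity.

Each such step preserves feasibility and multiplies the product of the values by at least $1+\epsilon/4$.
So there are polynomially many steps.
At the end the allocation is $\frac{1-\epsilon}{4+\epsilon}$-EF1, and $\frac{1-\epsilon}{4+\epsilon}\ge\frac14-\epsilon$.
\end{proof}

\section{Discussion and Future Directions}

Budgets affect the fairness and the computation of the NSW differently.
The loss in fairness found in~\cite{WLG} persists as $\kappa\to\infty$, while the configuration LP recovers its unconstrained guarantee at $\kappa=8$.

Several questions remain.
First, we have not determined the integrality gap for arbitrary budgets, which lies between $\sqrt e\approx1.649$ and $2.123$.
Nor do we know the least $\kappa$ at which it equals $e^{1/e}$.
Second, our lower bounds concern the LP and use unequal weights.
They are not hardness results, and better ratios may be possible for equal weights or with a stronger relaxation.
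Finally, when each agent has several budgets, it would be interesting to know how fast $\kappa$ must grow with their number to retain the ratio $e^{1/e}$.

\appendix

\section{Solving the Configuration LP}\label{app:lp}

We follow the ellipsoid argument of~\cite{FL}, with a separation routine that respects the budget exactly.
Logarithms are replaced by rational approximations, which changes the objective by $O(\epsilon)$.

\begin{proofof}{Lemma~\ref{lem:lp}}
The dual LP minimizes $\sum_jp_j+\sum_i\mu_i$ subject to $p\ge0$ and
\[
p(S)+\mu_i\ge w_i\ln v_i(S)\qquad\text{for all }i\in N,\ S\in\mathcal S_i .
\]
Fix $i$, $p\ge0$ and $\epsilon\le\frac12$.
We show how to maximize $w_i\ln v_i(S)-p(S)$ over $\mathcal S_i$ up to an additive $3\epsilon w_i$.
Let $S^*$ be a maximizer and let $j^*$ be its most valuable item.
Comparing $S^*$ with $\{j^*\}$ gives $p(S^*\setminus\{j^*\})\le w_i\ln m$.

We enumerate $j^*$ and consider the other items whose values lie in $(0,v_{ij^*}]$.
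Round their values down to multiples of $\epsilon v_{ij^*}/m$, and their prices up to multiples of $\epsilon w_i/m$.
For each total rounded value and each total rounded price up to $w_i(\ln m+\epsilon)$, dynamic programming finds a set of minimum cost with these totals.
The table has polynomial size.
Take the entry with the same totals as $S^*\setminus\{j^*\}$ and add $j^*$ to it.
The resulting set $S$ satisfies
\[
c_i(S)\le c_i(S^*),\qquad v_i(S)\ge(1-\epsilon)v_i(S^*),\qquad p(S)\le p(S^*)+\epsilon w_i .
\]
So the best affordable candidate has the required accuracy.

For a target $\tau$, run the ellipsoid method on the dual constraints together with $\sum_jp_j+\sum_i\mu_i\le\tau$, using these candidates for separation.
If at some point no violated constraint is found, then $(p,\mu+3\epsilon w)$ is dual feasible, and so $\LP\le\tau+3\epsilon$.
Otherwise we obtain polynomially many constraints that certify infeasibility.
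Restrict the primal LP to the corresponding sets, together with the singletons of a matching that witnesses $\OPT>0$.
The restricted LP is feasible, and by duality its value exceeds $\tau$.
Binary search on $\tau$ gives a solution of value $\LP-O(\epsilon)$, and rescaling $\epsilon$ completes the proof.
\end{proofof}

\end{document}
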